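\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bW}{\mathbf{W}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{GA}{Gaussian assumption}

\begin{document}

\title{An iterated logarithm stability threshold for random linear systems\\ with switching slow and fast variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a $d$-dimensional linear system with unit damping, no impulses, and fixed independent centered Gaussian couplings of variance $g^2/d$. Any subset of the variables may be accelerated by a factor $1/\e$, and this subset switches with dwell time $\tau\ge0$. We prove that, with probability tending to one as $d\to\infty$, the threshold for exponential stability under all switching signals is $g=(\log\log m)^{-1/2}$ up to absolute multiplicative constants, where $m=16+\min\{d,1/\e,1/\tau\}$. The same threshold, with $m=16+d$, governs uniqueness in the Skorokhod problem with the corresponding random reflection matrix.
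\end{abstract}

\section{Introduction}

Let $W$ be a real $d\times d$ matrix and consider the switched system
\[
\Sigma^\e_\tau:\qquad \mathcal D^\e_{\sigma(t)}\dot X(t)=-X(t)+WX(t).
\]
Here $\sigma(t)\subset\{1,\dots,d\}$ is the set of variables that are fast at time $t$. The diagonal matrix $\mathcal D^\e_S$ has entries $\e\in(0,1]$ on $S$ and $1$ elsewhere, and $\sigma$ is piecewise constant with dwell time $\tau\ge0$. The interactions stay fixed and only the time scales switch. We ask how strong the interactions of a typical large system can be if it is to remain stable for every $\sigma$.

Systems whose variables exchange slow and fast roles were studied by Ben Rejeb, Mor\u arescu, Girard and Daafouz \cite{rejeb}, and then by Haidar, Chitour, Daafouz, Mason and Sigalotti \cite{source}, who name multi-agent systems with heterogeneous time scales among the applications. The paper \cite{source} is our starting point. Under a positive dwell time it identifies the limit of the maximal Lyapunov exponent as $\e\searrow0$ with the exponent of a reduced switched system. Without dwell time it gives upper and lower bounds (see \cite{chms} for a fixed slow/fast splitting). The upper bound needs jumps that annihilate the slow subspaces, so it does not apply in the absence of impulses. Moreover, the auxiliary systems are themselves switched systems, which here have exponentially many modes, and the results do not say how small $\e$ must be when $d$ is large.

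The standard model of a typical large system is due to May \cite{may}: the entries of $W$ are independent centered Gaussian variables of variance $g^2/d$. With a single time scale, stability is lost at $g=1$. For fixed $g<1/2$ and large $d$, the symmetric part of $W-I_d$ is negative definite. Every \emph{constant} assignment of time scales is then stable, a property known as $D$-stability \cite{kk}. For \emph{switching} time scales the classical certificates give much less. A weighted maximum norm decreases if the matrix $(|W_{ij}|)$ has spectral radius below one, which is the condition of Chazan and Miranker \cite{cm} and requires $g=O(d^{-1/2})$. The Euclidean norm decreases if $\|W\|<\sqrt\e$. Related work on the order of updates in relaxation methods for symmetric systems can be found in \cite{oz}, and May's model with randomly varying interactions is studied in \cite{ferraro}.

Our purpose is to determine the order of the true threshold, jointly in the three parameters. Set
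\begin{equation}\label{eq:m}
m=16+\min\{d,\,1/\e,\,1/\tau\},
\end{equation}
with $1/0=+\infty$. We prove that there are absolute constants $c_*,C_*>0$ such that, in May's Gaussian model and with probability tending to one as $d\to\infty$,
\begin{align}
g\le \frac{c_*}{\sqrt{\log\log m}}&\quad\Longrightarrow\quad \Sigma^\e_\tau\text{ is exponentially stable},\label{eq:stab}\\
g\ge \frac{C_*}{\sqrt{\log\log m}}&\quad\Longrightarrow\quad \Sigma^\e_\tau\text{ is exponentially unstable}.\label{eq:unstab}
\end{align}
The overshoot and the decay rate in \eqref{eq:stab} are absolute constants. Thus no fixed $g>0$ is safe as $m\to\infty$, and May's criterion does not survive the switching of time scales. The loss, however, is only the square root of an iterated logarithm.

Both implications rest on the couplings $W^S$ obtained by eliminating a set $S$ of fast variables, as in Tikhonov's reduction. For \eqref{eq:unstab} we build a recursive signal whose singular limit can be computed exactly in terms of these matrices. Each variable is kept slow on the intervals where two random walks attached to it have an exceptionally large iterated sum. For \eqref{eq:stab} we show that the increments of any trajectory are images of nearly sparse vectors under the matrices $W^S$, and we deduce a bound on their square variation. The main difficulty is that the signal may depend on $W$, while the number of switchings is unbounded.

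The iterated logarithm has the same origin as in the variation of Brownian paths \cite{taylor} and of random walks \cite{lewko1}, and the selection of exceptional intervals is borrowed from those works. The closest precedent for our stability estimate is the square variation bound of Lewko and Lewko \cite{lewko2} for randomly rotated orthonormal systems. It corresponds to one pass through the variables, in a fixed order and without feedback. We also use the dyadic decomposition of Rademacher and Menshov, random shifts of a dyadic grid \cite{ntv}, and bounds on small submatrices in the spirit of \cite{ct}.

Section~\ref{sec:prob} fixes the setting and Section~\ref{sec:main} states the two main theorems. Section~\ref{sec:gauss} studies the matrices $W^S$ for Gaussian $W$. The theorems are proved in Sections~\ref{sec:unstab} and~\ref{sec:stab}, and Section~\ref{sec:appl} gives two applications. An estimate on a single mode is postponed to the Appendix.

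\subsection{Notation}
We write $|x|$ and $|x|_1$ for the Euclidean and $\ell^1$ norms of a vector, and $\|M\|$ and $\|M\|_F$ for the operator and Frobenius norms of a matrix. For $S,S'\subset\{1,\dots,d\}$, $P_S$ is the coordinate projection onto $S$ and $M_{S,S'}$ is the submatrix with rows in $S$ and columns in $S'$. The increment and the oscillation of a function $f$ over an interval $J$ are $\Delta_Jf$ and $\osc_Jf$. Intervals are non-overlapping if their interiors are disjoint. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, which may change from line to line. An event holds \emph{with high probability} if its probability is at least $1-p_d$, where $p_d\to0$ depends on $d$ only.

\section{Problem formulation and main assumption}\label{sec:prob}

\subsection{Singularly perturbed switched system}
Let $\mathcal S_\tau$ be the set of right-continuous piecewise-constant signals whose values are arbitrary subsets of $\{1,\dots,d\}$, and whose switching times are locally finite and at least $\tau$ apart. Let $\Phi^\e_\sigma(t,0)$ be the flow of $\Sigma^\e_\tau$. As in \cite{source}, the system is \emph{exponentially stable} (ES) if there are $c,\delta>0$ such that $\|\Phi^\e_\sigma(t,0)\|\le ce^{-\delta t}$ for all $t\ge0$ and $\sigma\in\mathcal S_\tau$. It is \emph{exponentially unstable} (EU) if there are $c,\delta>0$, $\sigma\in\mathcal S_\tau$ and $X_0\ne0$ such that $|\Phi^\e_\sigma(t,0)X_0|\ge ce^{\delta t}|X_0|$ for all $t\ge0$.

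Throughout the paper we set
\[
\Lambda=W-I_d,\qquad u=WX,\qquad r=\Lambda X=u-X.
\]

\subsection{Random couplings}
\begin{GA}
$W=gG/\sqrt d$, where $g>0$ and the entries of $G$ are independent standard real Gaussian variables.
\end{GA}

The parameters $g,\e,\tau$ may depend on $d$. We use three classical facts.
\begin{itemize}
\item[(G1)] If $\varphi$ is a $1$-Lipschitz function of a standard Gaussian vector, then its variance is at most $1$, and $\PP(\varphi>\mu+s)\le e^{-s^2/2}$ for $s\ge0$, where $\mu$ is its mean or a median \cite{ledoux}.
\item[(G2)] A $k\times k$ standard Gaussian matrix has norm at most $3\sqrt k$ with probability at least $1-e^{-k/2}$ \cite{ds}. By rotation invariance, if $M_1,M_2$ are fixed matrices of rank at most $k$ and $G'$ is a standard Gaussian matrix of compatible size, then $\|M_1G'M_2\|\le3\sqrt k\|M_1\|\|M_2\|$ with at least the same probability.
\item[(G3)] The empirical spectral distribution of $G/\sqrt d$ converges in probability to the uniform law on the unit disc \cite{tv}.
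\end{itemize}

\section{Reduced couplings and statement of the main results}\label{sec:main}

\subsection{Elimination of fast variables}
Whenever the inverse exists, define
\[
R_S=P_S(I_d-P_SWP_S)^{-1}P_S,\qquad \Pi_S=I_d+R_S\Lambda,\qquad W^S=W+WR_SW.
\]
The projection $\Pi_S$ changes only the coordinates in $S$ and makes $r$ vanish on $S$. It satisfies $\Pi_SP_S=0$, and it approximates the effect of a short stay in mode $S$ (Lemma~\ref{lem:mode}). Since $(I_d-P_SW)^{-1}=I_d+R_SW$, we have
\begin{equation}\label{eq:basic}
x=P_SWx+y\quad\Longrightarrow\quad x=(I_d+R_SW)y\ \text{ and }\ Wx=W^Sy.
\end{equation}
We call $W^S$ a \emph{reduced coupling}. Our stability criterion is deterministic and uses the following property.

\begin{definition}
A $d\times d$ matrix is \emph{$\gamma$-spread} if, for $1\le\ell\le d$, each of its $\ell\times\ell$ submatrices can be written as $M_1+M_2$ with
\[
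\|M_1\|\le\gamma\sqrt{\ell/d},\qquad \|M_2\|_F\le\gamma\sqrt{(\ell/d)\log(ed/\ell)}.
\]
For $\gamma\le1/10$, the matrix $W$ is \emph{$\gamma$-regular} if it is $\gamma$-spread and every $W^S$ lies within Frobenius distance $\gamma$ of a $\gamma$-spread matrix.
\end{definition}

Taking $\ell=d$ and using $W^S=W+WP_SW^S$, we see that a $\gamma$-regular matrix satisfies
\begin{equation}\label{eq:norms}
\|W\|\le2\gamma,\qquad\|W^S\|\le3\gamma,\qquad\|W^S-W\|\le6\gamma^2.
\end{equation}

\subsection{Main results}
The first theorem concerns instability. Recall that $m$ is given by \eqref{eq:m}.

\begin{theorem}\label{thm:unstab}
There is an absolute constant $C_*$ with the following property. Let the Gaussian assumption hold with $g\ge C_*/\sqrt{\log\log m}$. Then, with high probability, $\Sigma^\e_\tau$ is EU and the destabilizing signal can be taken periodic. The event on which this holds can be chosen to depend on $(\e,\tau)$ only through $m$.
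\end{theorem}

The second one gives the matching sufficient condition.

\begin{theorem}\label{thm:stab}
There are positive absolute constants $c_0,c_*,\delta,d_0$ such that the following hold.
\begin{enumerate}
\item If $d\ge d_0$ and $W$ is $\gamma$-regular with $\gamma\le c_0/\sqrt{\log\log m}$, then
\begin{equation}\label{eq:ES}
\|\Phi^\e_\sigma(t,0)\|\le10e^{-\delta t}\qquad\text{for all }t\ge0,\ \sigma\in\mathcal S_\tau.
\end{equation}
\item Under the Gaussian assumption, with high probability \eqref{eq:ES} holds simultaneously for all $(\e,\tau)$ such that $g\le c_*/\sqrt{\log\log m}$.
\end{enumerate}
\end{theorem}

For the singular limit without dwell time, the two theorems give the following.

\begin{corollary}\label{cor:limit}
Let the Gaussian assumption hold and set $g_d=(\log\log(d+16))^{-1/2}$. If $g\le c_*g_d$, then with high probability $\Sigma^\e_0$ satisfies \eqref{eq:ES} for every $\e\in(0,1]$. If $g\ge C_*g_d$, then with high probability $\Sigma^\e_0$ is EU for every $\e\le1/d$.
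\end{corollary}

\section{Reduced couplings of a Gaussian matrix}\label{sec:gauss}

In this section the Gaussian assumption holds with $g\le1/12$. Let $\tilde W$ be the point of the convex set $\{M:\|M\|\le3g\}$ closest to $W$ in Frobenius norm. The map $W\mapsto\tilde W$ is $1$-Lipschitz and commutes with left and right multiplication by orthogonal matrices. By (G2), $\tilde W=W$ with probability at least $1-e^{-d/2}$.

\begin{lemma}\label{lem:gauss}
For every $S$, the map $G\mapsto\tilde W^S$ is $2g/\sqrt d$-Lipschitz in Frobenius norm. For unit vectors $x,y$ and $s\ge1$,
\[
\PP\big(|\langle x,\tilde W^Sy\rangle|>3gs/\sqrt d\big)\le2e^{-s^2/2}.
\]
\end{lemma}

\begin{proof}
The first claim follows from the identity
\[
M^S-N^S=(I_d-MP_S)^{-1}(M-N)(I_d-P_SN)^{-1},
\]
applied with $\|M\|,\|N\|\le1/4$. By (G1), the second one follows once we show that $\|\E\tilde W^S\|\le g/\sqrt d$.

The matrix $\E\tilde W^S$ is invariant under conjugation by diagonal sign matrices, so it is diagonal. If $j\notin S$, changing the sign of row $j$ changes the sign of $(\tilde W^S)_{jj}$, whose mean is therefore zero. If $j\in S$, put $S'=S\setminus\{j\}$ and $a=(\tilde W^{S'})_{jj}$. By \eqref{eq:basic}, $\tilde W^S=\tilde W^{S'}+\tilde W^{S'}P_{\{j\}}\tilde W^S$, whence $(\tilde W^S)_{jj}=a+a^2/(1-a)$. We have $\E a=0$, $|a|\le1/3$ and $\E a^2\le4g^2/d$. The mean of this entry thus lies in $[0,6g^2/d]$.
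\end{proof}

\begin{proposition}\label{prop:regular}
There is an absolute constant $C_0\ge4$ such that, if $C_0g\le1/10$, then $W$ is $C_0g$-regular with high probability.
\end{proposition}

\begin{proof}
Fix $S$ and an $\ell\times\ell$ submatrix of $\tilde W^S$. Apply Lemma~\ref{lem:gauss} to all pairs of points of a $1/4$-net of the unit sphere of $\R^\ell$ with at most $9^\ell$ points. This shows that the submatrix has norm at most $Cg\sqrt{\ell/d}$ with probability at least $1/2$. Its Frobenius distance to the operator norm ball of that radius is thus a $2g/\sqrt d$-Lipschitz function of $G$ with median zero. By (G1), the distance exceeds $2g\sqrt{8(\ell/d)\log(ed/\ell)}$ with probability at most $(ed/\ell)^{-4\ell}$.

There are at most $(ed/\ell)^{2\ell}$ submatrices of size $\ell$, and $\sum_{\ell=1}^d(ed/\ell)^{-2\ell}\le1/(e^2d)$. Hence, for a suitable $C_0\ge4$, each $\tilde W^S$ is $C_0g$-spread with probability at least $1-1/(e^2d)$. This applies in particular to $\tilde W=\tilde W^\emptyset$.

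The Frobenius distance from $\tilde W^S$ to the set of $C_0g$-spread matrices is again $2g/\sqrt d$-Lipschitz with median zero. It exceeds $4g$ with probability at most $e^{-2d}$. A union bound over the $2^d$ sets $S$ concludes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:unstab}}\label{sec:unstab}

If $g>2$, then by (G3) the matrix $\Lambda$ has an eigenvalue with positive real part with high probability, and $\sigma\equiv\emptyset$ is destabilizing. Assume from now on that $g\le2$. By increasing $C_*$, we may then suppose that $m$ exceeds any given absolute constant.

\subsection{A random dyadic partition}
Let $n=2^K$. The dyadic intervals of $\{1,\dots,n\}$ are obtained by repeated halving, and $z^-,z^+$ denote the left and right halves of $z$. For independent standard Gaussian vectors $\xi,\xi'\in\R^n$, set
\[
\A(z)=\sum_{p<q,\ p,q\in z}\xi_p\xi'_q.
\]
Call a dyadic interval $z$ \emph{exceptional} if $\A(z)\ge\frac{\#z}{10}\log K$. Let $\pi(\xi,\xi')$ be the partition whose blocks are the maximal exceptional intervals and the remaining singletons. Define a strictly lower triangular matrix $\Gamma$ and a number $\bar\Gamma$ by
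\[
\Gamma_{qp}=\E\big[\xi_p\xi'_q\,\mathbf 1\{p,q\text{ lie in the same block}\}\big]\quad(p<q),\qquad
\bar\Gamma=\frac1n\sum_{p<q}\Gamma_{qp}.
\]

\begin{lemma}\label{lem:lil}
For $K$ large enough, $\frac1{40}\log K\le\bar\Gamma\le\|\Gamma\|\le2\log K+4$.
\end{lemma}

\begin{proof}
Since $n\bar\Gamma=\E\sum_{z\in\pi}\A(z)$, the first inequality holds if every $p$ lies in an exceptional interval with probability at least $1/4$. Let $\{p\}=z_0\subset\dots\subset z_K$ be the dyadic intervals containing $p$, and let $w_k=z_k\setminus z_{k-1}$. The events
\[
E_k=\big\{\A(w_k)\ge\tfrac{2^k}{10}\log K\big\},\qquad2\le k\le K,
\]
are independent. We have $\A(w_k)=\A(w_k^-)+\A(w_k^+)+(\sum_{w_k^-}\xi)(\sum_{w_k^+}\xi')$. Changing the signs of $\xi'$ on $w_k^-$ and of $\xi$ on $w_k^+$ reverses the first two terms and preserves the third. For large $K$ this gives
\[
\PP(E_k)\ge\tfrac12\,\PP\big(\xi_1\ge\sqrt{0.4\log K}\big)^2\ge K^{-1/2},
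\]
so some $E_k$ occurs with probability at least $1/2$. Condition on the largest such $k$. The quantity $\A(z_k)-\A(w_k)$ is reversed by changing the sign of $\xi$ on $z_{k-1}$ if $z_{k-1}=z_k^-$, and of $\xi'$ on $z_{k-1}$ otherwise. This operation does not affect $E_k,\dots,E_K$. Hence $z_k$ is exceptional with conditional probability at least $1/2$.

The second inequality is clear. For the third, take unit vectors $x,y\in\R^n$ and set
\[
Z_z=\sum_{p<q,\ p,q\in z}x_py_q\xi_p\xi'_q,\qquad s_z=|P_zx|\,|P_zy|.
\]
The bilinear form $Z_z$ has singular values $\mu_i$ with $\sum\mu_i^2\le s_z^2$. If $s_z>0$, it follows that $\E e^{Z_z/(2s_z)}=\prod_i(1-\mu_i^2/(4s_z^2))^{-1/2}\le2$. Thus $\E(Z_z-2s_z\log K)_+\le4s_z/K$. The sum of the $s_z$ over any partition is at most $1$, and there are $K$ generations of intervals that are not singletons. Therefore $\langle y,\Gamma x\rangle=\E\sum_{z\in\pi}Z_z\le2\log K+4$.
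\end{proof}

\subsection{Choice of the fast sets}
Take $K=\lfloor c_1\log m\rfloor$, where $c_1\le1/20$ is an absolute constant fixed in Section~\ref{sec:end}. The constants $C$ below do not depend on $c_1$ or $C_*$. For $C_*$ and $d$ large we have $n\le d^{1/10}$ and, by Lemma~\ref{lem:lil}, $9\le g^2\bar\Gamma\le C\log\log d$. We can thus choose a multiple $\nu$ of $n^2$ such that $\gamma:=g\sqrt{\nu/d}$ satisfies
\begin{equation}\label{eq:choice}
2\le\gamma^2\bar\Gamma\le3.
\end{equation}
Then $d^{9/10}\le\nu\le d/3$ and $\gamma^2\|\Gamma\|\le C$. Moreover $\gamma$ is as small as we wish when $m$ is large.

Fix disjoint sets $U,A,B$ of $\nu$ coordinates each, and put $V=A\cup B$. By (G2), with high probability
\begin{equation}\label{eq:event}
\|W\|\le6,\qquad\|W_{U\cup V,U\cup V}\|\le6\gamma\le1/2.
\end{equation}
Arrange each of $A$ and $B$ as an $n\times n$ table of cells of equal size. Let $a_p$ and $b_p$ be the indicator vectors of the $p$th rows of the two tables, normalized to unit length, and let $V_p$ be the union of these two rows. Set $V_z=\bigcup_{p\in z}V_p$.

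For $j\in U$ define
\[
\xi^j_p=\frac{\sqrt d}{g}(Wa_p)_j,\qquad \xi'^j_q=\frac{\sqrt d}{g}(W^\top b_q)_j,\qquad\pi_j=\pi(\xi^j,\xi'^j).
\]
The variables $\xi^j_p,\xi'^j_q$ are independent standard Gaussians. For a dyadic interval $z$, let
\[
S(z)=\{j\in U: z\text{ is a union of blocks of }\pi_j\}.
\]
Then $S(\{1,\dots,n\})=U$ and $S(z^-)=S(z^+)\subset S(z)$.

For $p<q$ let $z_{pq}$ be the largest dyadic interval containing $p$ but not $q$, and let $z_{qq}=\{q\}$. For $p<q$, an index $j$ belongs to $S(z_{pq})$ exactly when $p$ and $q$ lie in different blocks of $\pi_j$. Define a block lower triangular matrix $\LL$ on $\R^V$, and a deterministic matrix $Y_1$, by
\[
\LL_{V_q,V_p}=\big(W^{S(z_{pq})}\big)_{V_q,V_p}\quad(p\le q),\qquad
Y_1=\gamma^2\sum_{p<q}\Gamma_{qp}\,b_qa_p^\top.
\]

\begin{lemma}\label{lem:L}
With high probability, $\|\LL+Y_1\|\le C\gamma$.
\end{lemma}

\begin{proof}
By \eqref{eq:event}, the block diagonal part of $\LL$ has norm $O(\gamma)$. The rest is a sum of $K$ matrices. The $k$th one consists of the blocks $(W^{S(z^-)})_{V_{z^+},V_{z^-}}$ with $\#z^\pm=2^{-k}n$. These blocks have size $2^{1-k}\nu$ and occupy disjoint rows and disjoint columns.

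Let $\Theta_a,\Theta_b$ be the orthogonal projections of $\R^V$ onto the spans of the $a_p$ and of the $b_q$. They commute with every $P_{V_p}$. The sets $S(z)$ depend only on $W_{U,V}\Theta_a$ and $\Theta_bW_{V,U}$. For $S=S(z^-)$, write
\begin{align*}
(W^S)_{V,V}={}&W_{V,V}+W_{V,U}R_S\big[W_{U,V}(I-\Theta_a)\big]\\
&+\big[(I-\Theta_b)W_{V,U}\big]R_SW_{U,V}\Theta_a+\Theta_bW_{V,U}R_SW_{U,V}\Theta_a.
\end{align*}
Each bracketed factor is independent of the other factors in its term, including $R_S$. By (G2), applied conditionally, and by \eqref{eq:event}, the first three terms contribute at most $C\gamma2^{-k/2}$ to the norm of each block of the $k$th matrix. The total failure probability of these applications of (G2) is at most $3ne^{-\nu/n}$. Summing over $k$, these terms contribute $O(\gamma)$.

The last term contributes $\sum_{p<q}\lambda_{qp}b_qa_p^\top$, where $\lambda_{qp}=\langle W^\top b_q,R_SWa_p\rangle$ and $S=S(z_{pq})$. The matrix $R_S-P_S=P_SW^SP_S$ depends only on $S$ and $W_{U,U}$. Apply Lemma~\ref{lem:gauss} to $W_{U,U}$, which has dimension $\nu$ and gain $\gamma$, conditionally on the $\xi^j,\xi'^j$ and with $s=\nu^{1/6}$. With high probability, for all $p<q$,
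\[
\lambda_{qp}=\frac{\gamma^2}{\nu}\sum_{j\in U}\xi^j_p\xi'^j_q\,\mathbf 1\{j\in S(z_{pq})\}+O(\nu^{-1/3}).
\]
The summands are independent, with mean $-\Gamma_{qp}$ and variance at most $1$. By Chebyshev's inequality, $\lambda_{qp}=-\gamma^2\Gamma_{qp}+O(\nu^{-1/3})$ for all $p<q$, outside an event of probability $n^2\nu^{-1/3}\le d^{-1/10}$. The resulting error in operator norm is $O(n\nu^{-1/3})=O(\gamma)$.
\end{proof}

\subsection{A recursive product of projections}
Define
\[
\Psi_{\{p\}}=\Pi_{S(\{p\})\cup V_p}\Pi_{S(\{p\})},\qquad
\Psi_z=\Pi_{S(z)}\Psi_{z^+}\Psi_{z^-}\Pi_{S(z)},\qquad\Psi^1=\Psi_{\{1,\dots,n\}}.
\]

\begin{lemma}\label{lem:sweep}
Assume \eqref{eq:event} and the conclusion of Lemma~\ref{lem:L}. For $\gamma$ small enough, $\|\Psi_z\|\le C$ for every $z$. Moreover, the restriction of $\Psi^1$ to $\R^{U\cup V}$ is $Y_1+O(\gamma)$, where $Y_1$ is extended by zero.
\end{lemma}

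\begin{proof}
Apply the factors of $\Psi_z$ one after the other. Only the coordinates in $S(z)\cup V_z$ move. The vector $r$ vanishes on $S(z)$ after the first factor and after the last one. Since $S(z^-)=S(z^+)\subset S(z)$, induction shows that for every $w\subsetneq z$ the first factor of $\Psi_w$ leaves the current state unchanged.

Let $r^0$ be the value of $r$ after the first factor of $\Psi_z$, and let $y\in\R^{V_z}$ be the total displacement of the coordinates in $V_z$. For $w\subset z$, let $x$ be the displacement of the state during $\Psi_w$, its first factor excluded. Then $x=P_{S(w)}Wx+P_{V_w}y$, so \eqref{eq:basic} gives
\begin{equation}\label{eq:disp}
x=(I_d+R_{S(w)}W)P_{V_w}y,\qquad Wx=W^{S(w)}P_{V_w}y.
\end{equation}

Fix $q\in z$. Between the first factor of $\Psi_z$ and the end of $\Psi_{\{q\}}$, the state is moved exactly by the products $\Psi_w$, where $w$ runs over the distinct intervals $z_{pq}$ with $p\in z$ and $p\le q$. At the end of $\Psi_{\{q\}}$ the vector $r$ vanishes on $V_q$. Writing this for all $q$, we get
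\[
(I-\LL_{V_z,V_z})\,y=P_{V_z}r^0.
\]
The matrix $(Y_1)_{V_z,V_z}$ has bounded norm. Its square is zero, since it reads coordinates in $A$ and writes coordinates in $B$. By Lemma~\ref{lem:L},
\[
(I-\LL_{V_z,V_z})^{-1}=I-(Y_1)_{V_z,V_z}+O(\gamma).
\]
Together with \eqref{eq:disp} and \eqref{eq:event}, this yields $\|\Psi_z\|\le C$.

Now let $z=\{1,\dots,n\}$ and let $X\in\R^{U\cup V}$ be a unit vector. After the first and the last factor $\Pi_U$, the component in $\R^U$ is $O(\gamma)$. Hence $P_Vr^0=-P_VX+O(\gamma)$, and $P_VX+y=Y_1X+O(\gamma)$.
\end{proof}

\subsection{End of the proof}\label{sec:end}
Repeat the construction with $A$ and $B$ exchanged, and with the columns of the tables in place of the rows. Let $\tilde a_p,\tilde b_p$ be the normalized indicator vectors of the columns. With high probability we obtain a second product $\Psi^2$ satisfying Lemma~\ref{lem:sweep} with
\[
Y_2=\gamma^2\sum_{p<q}\Gamma_{qp}\,\tilde a_q\tilde b_p^\top.
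\]
No independence between the two constructions is needed. Since $\langle\tilde a_p,a_q\rangle=\langle\tilde b_p,b_q\rangle=1/n$ for all $p,q$, the matrix $Y=Y_2Y_1$ has rank one. By \eqref{eq:choice}, its trace is $\beta=(\gamma^2\bar\Gamma)^2\in[4,9]$. The coordinates outside $U\cup V$ never move, so
\begin{equation}\label{eq:block}
\Psi^2\Psi^1=\begin{pmatrix}Y&Y'\\0&I\end{pmatrix}+O(\gamma),\qquad\|Y\|+\|Y'\|\le C.
\end{equation}
We have $(\lambda I-Y)^{-1}=\lambda^{-1}(I+Y/(\lambda-\beta))$. The block matrix in \eqref{eq:block} therefore has a resolvent bounded by $C$ on the circle $|\lambda-\beta|=1$, and exactly one eigenvalue inside it. The same eigenvalue count holds for every real matrix within a small absolute distance of it. Such a matrix has a real eigenvalue larger than $3$.

Set $\vartheta=\max\{\tau,\sqrt\e\}\le Cm^{-1/2}$. In $\Psi^2\Psi^1$, replace each factor $\Pi_S$ by the flow of mode $S$ over a time $\vartheta$. This defines one period of a signal in $\mathcal S_\tau$. By Lemma~\ref{lem:mode}, each factor changes by $O(\vartheta)$. Let $\eta_k$ be the largest resulting change in a product $\Psi_z$ with $\#z=2^k$. Then $\eta_0\le C\vartheta$, and Lemma~\ref{lem:sweep} gives $\eta_{k+1}\le C(\eta_k+\vartheta)$ as long as $\eta_k\le1$.

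The flow over one period thus differs from $\Psi^2\Psi^1$ by at most $C^{K+1}m^{-1/2}$. This is below $m^{-1/4}$ if $c_1$ is small and $m$ is large. The flow over one period then has a real eigenvalue larger than $3$, and $\Sigma^\e_\tau$ is EU. All the events used depend on $(\e,\tau)$ only through $m$. \qed

\section{Proof of Theorem~\ref{thm:stab}}\label{sec:stab}

Item 2 follows from item 1 and Proposition~\ref{prop:regular}. In this section $W$ is therefore a fixed $\gamma$-regular matrix.

\subsection{Square variation of relaxation paths}
A continuous path $X:[0,T]\to\R^d$ of bounded variation is a \emph{relaxation path} if each $X_j$ is nondecreasing on every interval where $r_j>0$, and nonincreasing on every interval where $r_j<0$. All trajectories of $\Sigma^\e_\tau$ are relaxation paths.

For a scalar function $f$ and $k\in[0,+\infty]$, let $v_k(f)$ be the supremum of $(\sum_J|\Delta_Jf|^2)^{1/2}$ over finite families of at most $k$ non-overlapping intervals. For vector functions set $\V_k(X)=(\sum_jv_k(X_j)^2)^{1/2}$. These are seminorms, and $v_{ik}^2\le i\,v_k^2$ for positive integers $i,k$.

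\begin{lemma}\label{lem:follow}
A relaxation path satisfies $\V_k(X)\le\sqrt2\,\V_k(u)+|r(0)|$ for every $k$.
\end{lemma}

\begin{proof}
Suppose that $s<t$ and $X_j(t)>X_j(s)$. Then $u_j\ge X_j(t)$ somewhere in $[s,t]$. Indeed, otherwise $\mu=\max\{X_j(s),\max_{[s,t]}u_j\}<X_j(t)$. After the last time in $[s,t]$ at which $X_j=\mu$ we would have $r_j<0$, and $X_j$ could not increase. The symmetric statement holds for decreases.

We may assume that $k$ is an integer. Complete a family of $k$ intervals to a subdivision $0=t_0<\dots<t_i$ with $i\le2k$. Merging consecutive increments of $X_j$ whose product is nonnegative does not decrease the sum of their squares, so we may assume that the signs alternate. Choose $s_l\in[t_{l-1},t_l]$ as in the previous paragraph. The increments of the sequence $X_j(0),u_j(s_1),u_j(s_2),\dots$ dominate those of $X_j$ in absolute value. Hence $v_k(X_j)\le v_{2k}(u_j)+|r_j(0)|$, and the claim follows.
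\end{proof}

The core of the proof is an estimate in the opposite direction.

\begin{proposition}\label{prop:key}
Let $L\ge16$ satisfy $\gamma^2\log\log L\le1$ and $2(\log L)^4\le d$. Let $X$ be a relaxation path. For each $j$, let $\mathcal J_j$ be a family of non-overlapping intervals, and assume that the endpoints of all these families lie in one set of at most $N$ times. Then
\[
\Big(\sum_j\sum_{J\in\mathcal J_j}|\Delta_Ju_j|^2\Big)^{1/2}\le\V_{N/L}(u)+C\gamma\sqrt{\log\log L}\,\big(\V_N(u)+|r(0)|\big).
\]
\end{proposition}

The proof occupies the next three subsections. Put $h=\lceil4\log_2\log L\rceil$, so that $(\log L)^4\le2^h\le d$. By homogeneity we may assume that
\begin{equation}\label{eq:normal}
\V_N(X)^2+\V_N(r)^2=1.
\end{equation}
From now on each interval carries the label $j$ of its family. By Lemma~\ref{lem:follow} and duality, it suffices to prove that
\begin{equation}\label{eq:goal}
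\sum_{j}\sum_{J\in\mathcal J_j}c_J\Delta_Ju_j\le\V_{N/L}(u)+C\gamma\sqrt h\qquad\text{whenever }\sum_J c_J^2=1.
\end{equation}

\subsection{Dyadic decomposition}
We shall sample the path at times $t_0\le\dots\le t_{4n}$, with repetitions, where $n$ is a power of two. The index $p$ is identified with the point $p/(4n)$ of $[0,1]$. An interval of indices $z=[p,q]$ thus has length $|z|=(q-p)/(4n)$. Increments, oscillations and zeros on $z$ refer to $[t_p,t_q]$.

Let $\I$ be the set of dyadic subintervals $z$ of $[0,1]$ with $1/(4n)\le|z|\le L/N$, and let $K$ be the number of their generations. For any dyadic $Q\subset[0,1]$, let $\I_k(Q)$ be the set of $z\in\I$ with $z\subset Q$ and $|z|=2^{-k}|Q|$. An \emph{array} is a map $a:\I\to\R^d$; an example is $\Delta u:z\mapsto\Delta_zu$. We set
\[
\langle a,b\rangle=\sum_z\langle a(z),b(z)\rangle,\qquad\|a\|_2^2=\langle a,a\rangle,\qquad\|a\|_1=\sum_z\sqrt{|z|/d}\;|a(z)|_1.
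\]
An array is \emph{tame} if it splits as $a=a'+a''$ with
\begin{align}
&|a'(z)|^2+|a''(z)|^2\le C|z|\quad\text{for all }z\in\I,\label{T1}\\
&\|a'\|_1\le C,\qquad\|a'\|_2^2\le Ch,\label{T2}\\
&\|a''\|_1\le C2^{-3h/2},\qquad a''(z)=0\ \text{ if }|z|>2^{-h},\label{T3}\\
&\sum_j\Big(\sum_{z\in\I_k(Q)}|a_j''(z)|\Big)^2\le C|Q|\quad\text{for all dyadic }Q\text{ and }0\le k\le h.\label{T4}
\end{align}
Finally, let $Z(z)$ be the set of $j$ such that $r_j$ vanishes somewhere on $z$. Define the array $y$ by
\[
y_j(z)=\begin{cases}-\Delta_zr_j&\text{if }j\in Z(z),\\ \Delta_zX_j&\text{otherwise.}\end{cases}
\]
Since $X=u-r$,
\begin{equation}\label{eq:compl}
\Delta_zX=P_{Z(z)}\Delta_zu+y(z).
\end{equation}

\begin{lemma}\label{lem:tame}
The sampling times can be chosen so that $K\le C\log L$, the array $y$ is tame, and the left-hand side of \eqref{eq:goal} is at most $\V_{N/L}(u)+\langle\zeta,\Delta u\rangle$ for some tame array $\zeta$.
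\end{lemma}

\begin{proof}
\emph{Step 1: the sampling times.} Set
\[
\omega(s,t)=\sum_j\big((\osc_{[s,t]}X_j)^2+(\osc_{[s,t]}r_j)^2\big).
\]
By \eqref{eq:normal}, the sum of $\omega$ over $k$ non-overlapping intervals is at most $\lceil k/N\rceil$. Cutting $[0,T]$ each time $\omega$ reaches $2/N$ therefore produces at most $N$ pieces. Adding the endpoints of the given intervals, we obtain times $0=\theta_0<\dots<\theta_k=T$ with $k\le2N$ and $\omega(\theta_{i-1},\theta_i)\le2/N$.

Let $\mu_i$ be the largest sum of $\omega$ over subdivisions of $[0,\theta_i]$ by these times, with $\mu_{-1}=\mu_0=0$. Let $\beta_i$ be the sum of $c_J^2$ over the intervals having $\theta_i$ as an endpoint. Then $\mu_k\le2$, $\sum\beta_i\le2$, and $\omega(\theta_i,\theta_l)\le\mu_l-\mu_i$ for $i\le l$. List each $\theta_i$ exactly
\[
1+\lceil N(\mu_i-\mu_{i-1}+\beta_i)\rceil
\]
times. We call these entries its \emph{copies}. The list has at most $10N$ entries.

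Let $n$ be the power of two in $[10N,20N)$, so that $K\le C\log L$. Pad the list with $\varsigma\in\{n,\dots,2n-1\}$ entries equal to $0$ at the beginning, and with entries equal to $T$ at the end, to reach $4n+1$ entries. The shift $\varsigma$ is chosen in Step 4. If $t_p=\theta_i$ and $t_q=\theta_l$ with $i<l$, then $q-p\ge1+N(\mu_{l-1}-\mu_i)$. Hence
\begin{equation}\label{eq:holder}
\omega(t_p,t_q)\le2(\mu_{l-1}-\mu_i)+4/N\le4(q-p)/N\le C\,|[p,q]|.
\end{equation}

\emph{Step 2: the atoms of $\zeta$.} Represent each $\theta_i$ by the copy whose index is divisible by the highest power of two. Every $J\in\mathcal J_j$ then becomes an interval of indices. For each $j$, fewer than $N/L$ of these are longer than $L/N$. Together, the long intervals contribute at most $\V_{N/L}(u)$ to \eqref{eq:goal}.

For each remaining $J\in\mathcal J_j$, define an array $a_J$, called an \emph{atom}. Its $j$th coordinate equals $c_J$ on the maximal dyadic subintervals of $J$, and all its other entries vanish. There are at most two such subintervals in each generation. Let $\zeta$ be the sum of these atoms. Since $\langle a_J,\Delta u\rangle=c_J\Delta_Ju_j$, the stated inequality holds.

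\emph{Step 3: the atoms of $y$.} For each $j$, partition the indices into \emph{runs}: $p<q$ belong to the same run if $r_j$ has no zero in $[t_p,t_q]$. The function $X_j$ is monotone on each run $J$. Put $|J|=\#J/(4n)$. Define an atom $a_J$ with a single nonzero coordinate $j$, whose value at $z=[p,q]$ is
\[
\Delta_zX_j\ \text{ if }p,q\in J,\qquad r_j(t_p)\ \text{ if only }p\in J,\qquad-r_j(t_q)\ \text{ if only }q\in J,
\]
and zero otherwise. The sum of these atoms is $y$.

Set $c_J=\osc_JX_j+\max_{p\in J}|r_j(t_p)|$, omitting the second term if $r_j$ never vanishes. When present, this term is at most the oscillation of $r_j$ on the run enlarged by one index on each side, because the enlarged run contains a zero. The enlarged runs form two non-overlapping families of at most $CN$ intervals. By \eqref{eq:normal}, $\sum c_J^2\le C$.

\emph{Step 4: proof of \eqref{T2} and \eqref{T3}.} Let $a$ be $\zeta$ or $y$. In both cases at most two atoms are nonzero at any given pair $(j,z)$, and
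\[
\sum_Jc_J^2\le C,\qquad\sum_J|J|\le2d,\qquad\sum_{|z|=s}|a_J(z)|\le2|c_J|\quad\text{for every }s.
\]
In particular $\sum_J|c_J|\sqrt{|J|/d}\le C$. Let $a''$ collect the values $a_J(z)$ with $|z|\le2^{-3h}|J|$, and let $a'$ collect the others. Summing a geometric series over the generations gives \eqref{T3}. The values with $2^{-3h}|J|<|z|\le|J|$ occupy at most $3h$ generations for each atom, so they satisfy both bounds in \eqref{T2}.

Values with $|z|>|J|$ occur only for $y$. A run meeting the padding has either $c_J=0$ or $|J|\ge1/4$. In the latter case at most two further generations occur, and \eqref{T2} is unaffected. The other runs are translated rigidly when $\varsigma$ varies. Let $\chi_J(s)$ be the indicator that such a run contains an endpoint of a dyadic interval of length $s$. The atom $a_J$ vanishes on that generation unless $\chi_J(s)=1$. For uniformly random $\varsigma$ we have $\E\chi_J(s)\le4|J|/s$. Summing over dyadic lengths $s$,
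\[
\E\sum_J\sum_{s>|J|}\chi_J(s)\big(|c_J|\sqrt{s/d}+c_J^2\big)\le C.
\]
Fix $\varsigma$ for which the sum does not exceed its mean. This proves \eqref{T2}.

\emph{Step 5: proof of \eqref{T1} and \eqref{T4}.} In \eqref{T1} set $Q=z$. In both inequalities at most two atoms of each coordinate are involved. For \eqref{T4}, this is because the intervals $J$ involved meet $Q$ and are at least $2^{2h}$ times longer.

An atom of $y$ takes a value of $r_j$ only on intervals containing a zero of $r_j$. Together with monotonicity on runs, this gives
\[
\sum_{z\in\I_k(Q)}|a_J(z)|\le\osc_QX_j+2\osc_Qr_j.
\]
Both inequalities for $y$ now follow from \eqref{eq:holder}.

If an atom $a_J$ of $\zeta$ is nonzero at $z\subset Q$, then an endpoint of $J$ lies in the interior of the parent of $z$. Its index is not divisible by $8n|z|$. By the choice in Step 2, the corresponding $\theta_i$ has fewer than $8n|z|$ copies, and so all of them lie within distance $3|Q|$ of $Q$. Since $\theta_i$ has at least $N\beta_i$ copies, the sum of $c_J^2$ over these atoms is at most $(28n|Q|+1)/N\le C|Q|$. This proves both inequalities for $\zeta$.
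\end{proof}

\subsection{Action of the reduced couplings on tame arrays}
By \eqref{eq:basic} and \eqref{eq:compl}, $\Delta_zu=W^{Z(z)}y(z)$. The Cauchy--Schwarz inequality would now give only $\langle\zeta,\Delta u\rangle\le C\gamma K$. To do better, we make the same reduced coupling act on many intervals.

Let $\hat z$ be the dyadic interval of length $\min\{2^h|z|,1\}$ containing $z$, and define an operator on arrays by
\[
(\bW a)(z)=W^{Z(\hat z)}a(z).
\]
Set $\ell=\lceil2^{-h}d\rceil$. Then $2^{-h}\le\ell/d\le2^{1-h}$ and $\log(ed/\ell)\le2h$.

\begin{lemma}\label{lem:flat}
Let $a=a'+a''$ be tame and $0\le k\le h$. Then $\bW a''=v+w$, where $\|w\|_2^2\le C\gamma^2/K$ and
\begin{equation}\label{eq:flat}
\sum_{z\in\I_k(Q)}v_j(z)^2\le C\gamma^2\big(1+h2^{-k/2}\big)\frac{|Q|}d\qquad\text{for all }j\text{ and all dyadic }Q.
\end{equation}
The same holds for the transpose $\bW^\top$.
\end{lemma}

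\begin{proof}
Let $\Xi_{Q,k}$ be the matrix with columns $a''(z)$, $z\in\I_k(Q)$. By \eqref{T1} and \eqref{T4}, the absolute row sums of its Gram matrix $\Xi_{Q,k}^\top\Xi_{Q,k}$ are at most $C\sqrt{2^{-k}|Q|}\sqrt{|Q|}$. Hence
\begin{equation}\label{eq:Xi}
\|\Xi_{Q,k}\|_F^2\le C|Q|,\qquad\|\Xi_{Q,k}\|^2\le C2^{-k/2}|Q|.
\end{equation}
For every $S$ write $W^S=M^{(S)}+H^{(S)}$, with $M^{(S)}$ $\gamma$-spread and $\|H^{(S)}\|_F\le\gamma$. We put three contributions into $w$.

The first is that of the matrices $H^{(S)}$. By \eqref{T3}, $z\in\I_h(\hat z)$ whenever $a''(z)\ne0$. Grouping the intervals according to $\hat z$, we bound the squared norm of this contribution by
\[
\gamma^2\sum_Q\|\Xi_{Q,h}\|^2\le C\gamma^2K2^{-h/2}.
\]

Next fix $Q$ and write $\Xi=\Xi_{Q,k}$. All $z\in\I_k(Q)$ have the same $\hat z$, hence the same matrix $M=M^{(Z(\hat z))}$. Let $F'$ index the $\ell$ rows of $\Xi$ of largest Euclidean norm. Each other row has norm at most $\|\Xi\|_F/\sqrt\ell$, so
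\[
\|\Xi-P_{F'}\Xi\|_F^2\le\frac{\|\Xi\|_F}{\sqrt\ell}\sum_{z\in\I_k(Q)}|a''(z)|_1\le C2^h\sum_{z\in\I_k(Q)}\sqrt{|z|/d}\;|a''(z)|_1.
\]
The second contribution consists of the matrices $M(\Xi-P_{F'}\Xi)$. By \eqref{T3} and $\|M\|\le2\gamma$, its total squared norm is at most $C\gamma^22^{-h/2}$.

Finally, let $F$ index the $\ell$ largest rows of $MP_{F'}\Xi$. Since $M$ is $\gamma$-spread, \eqref{eq:Xi} gives
\[
\|P_FMP_{F'}\Xi\|_F^2\le2\gamma^2\frac\ell d\big(\|\Xi\|_F^2+2h\|\Xi\|^2\big)\le C\gamma^2\frac\ell d\big(1+h2^{-k/2}\big)|Q|.
\]
These rows form the third contribution, of total squared norm at most $C\gamma^2Kh2^{-h}$. The remaining rows of $MP_{F'}\Xi$ define $v$. Each has squared norm at most $\|P_FMP_{F'}\Xi\|_F^2/\ell$, which proves \eqref{eq:flat}.

Since $K\le C2^{h/4}$, we obtain $\|w\|_2^2\le C\gamma^2K2^{-h/2}\le C\gamma^2/K$. The transpose of a spread matrix is spread, so the proof applies to $\bW^\top$ as well.
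\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}
Define an orthogonal projection on arrays by $(\mathbf Pa)(z)=P_{Z(\hat z)\setminus Z(z)}a(z)$. Since $Z(z)\subset Z(\hat z)$, relations \eqref{eq:compl} and \eqref{eq:basic} give
\begin{equation}\label{eq:main}
\Delta u=\bW y-\bW\mathbf P\Delta u.
\end{equation}

We first show that every tame array satisfies
\begin{equation}\label{eq:P}
\|\mathbf P\bW a\|_2+\|\mathbf P\bW^\top a\|_2\le C\gamma\sqrt h.
\end{equation}
For the part $a'$ this follows from \eqref{eq:norms} and \eqref{T2}. For $a''$, fix $j$ and consider the maximal dyadic intervals $Q$ on which $r_j$ has no zero. Their lengths sum to at most $1$. If $j\in Z(\hat z)\setminus Z(z)$, then $z\in\I_k(Q)$ for one such $Q$ and some $0\le k<h$. By Lemma~\ref{lem:flat}, the pairs $(j,z)$ with a given $k$ contribute at most $C\gamma^2(1+h2^{-k/2})$ to the squared norm. Summing over $k$ proves \eqref{eq:P}.

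Apply $\mathbf P$ to \eqref{eq:main}. Since $\|W^S\|\le3/10$, we get $\|\mathbf P\Delta u\|_2\le C\gamma\sqrt h$. A second use of \eqref{eq:P} yields
\begin{equation}\label{eq:second}
|\langle\zeta,\bW\mathbf P\Delta u\rangle|\le\|\mathbf P\bW^\top\zeta\|_2\,\|\mathbf P\Delta u\|_2\le C\gamma^2h.
\end{equation}

It remains to estimate
\[
\langle\zeta,\bW y\rangle=\langle\zeta,\bW y''\rangle+\langle\bW^\top\zeta'',y'\rangle+\langle\zeta',(\bW-W)y'\rangle+\langle\zeta',Wy'\rangle.
\]
By tameness, $\|\zeta\|_1+\|y'\|_1\le C$ and $\|\zeta\|_2+\|y'\|_2\le C\sqrt K$. Lemma~\ref{lem:flat} with $k=0$ thus bounds the first two terms by $C\gamma\sqrt h$. By \eqref{eq:norms} and \eqref{T2}, the third is at most $C\gamma^2h$.

For the fourth term we claim that, for all $x,\bar x\in\R^d$,
\begin{equation}\label{eq:rip}
|\langle x,W\bar x\rangle|\le C\gamma\sqrt{h/d}\,\big(\sqrt\ell\,|x||\bar x|+|x|_1|\bar x|+|x||\bar x|_1\big).
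\end{equation}
Rank the entries of $x$ by decreasing absolute value. Let $x^0$ contain the first $\ell$ entries and, for $i\ge1$, let $x^i$ contain those with rank in $(2^{i-1}\ell,2^i\ell]$. Monotonicity of the ranked entries gives $\sum_{i\ge1}\sqrt{2^i\ell}\,|x^i|\le C|x|_1$. Split $\bar x$ in the same way, and group the terms $\langle x^i,W\bar x^l\rangle$ according to the larger of the two indices. The $i$th group involves a submatrix of $W$ of size at most $2^i\ell$. As $W$ is $\gamma$-spread, this group is bounded by $C\gamma\sqrt{2^i\ell h/d}\,(|x^i||\bar x|+|x||\bar x^i|)$. Summing over $i$ proves \eqref{eq:rip}.

By \eqref{eq:rip}, \eqref{T1} and \eqref{T2},
\[
|\langle\zeta',Wy'\rangle|\le C\gamma\sqrt h\,\big(2^{-h/2}h+\|\zeta'\|_1+\|y'\|_1\big)\le C\gamma\sqrt h.
\]
Together with \eqref{eq:main} and \eqref{eq:second}, this gives $\langle\zeta,\Delta u\rangle\le C(\gamma\sqrt h+\gamma^2h)$. Since $\gamma^2h\le C$, Lemma~\ref{lem:tame} yields \eqref{eq:goal}. \qed

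\subsection{Proof of item 1 of Theorem~\ref{thm:stab}}
Fix $T=180^4$. We show that, for $c_0$ small and $d_0$ large, every piece of trajectory of duration $T$, with its initial time shifted to $0$, satisfies
\begin{equation}\label{eq:apriori}
\V_k(u)\le k^{1/4}|X(0)|\qquad\text{for all integers }k\ge1.
\end{equation}
In the two cases below we apply Proposition~\ref{prop:key} with $L\le Cm^2$. Its hypotheses then hold, and we may assume that its coefficient $C\gamma\sqrt{\log\log L}$ is at most $1/16$. Note that $|X|/2\le|r|\le2|X|$.

\emph{Case $m=16+d$.} Families of at most $k$ intervals per coordinate have at most $N=2kd$ endpoints. With $L=2d^2$ we obtain
\[
\V_k(u)\le\V_{k/d}(u)+\tfrac1{16}\big(\V_{2kd}(u)+|r(0)|\big).
\]
Let $\kappa=\log2/\log d\le1/4$ and $b=\sup_{k\ge1}k^{-\kappa}\V_k(u)$, which is finite since $u$ has bounded variation. As $d^\kappa=2$, the inequality gives $b\le b/2+b/4+|r(0)|/16$. Thus
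\begin{equation}\label{eq:free}
\V_k(u)\le k^\kappa|r(0)|/4,
\end{equation}
which implies \eqref{eq:apriori}. This argument applies to every relaxation path on every compact interval.

\emph{Case $m<16+d$.} Let $\bar X=\max_{[0,T]}|X|$. We have $\int_0^T|\dot X|\le Cm\bar X$. This is immediate if $1/\e\le m$. Otherwise $1/\tau\le m$, there are at most $mT+2$ intervals of constancy of $\sigma$, and it follows from Lemma~\ref{lem:mode}.

Choose a grid of $N$ times cutting the path into $N-1$ pieces of equal length. Every interval is the union of at most one interval with endpoints on the grid and at most two intervals contained in pieces. By Minkowski's integral inequality, the latter contribute to $\V_\infty(u)$ at most
\[
\Big(2\sum_{\text{pieces }J}\Big(\int_J|\dot u|\Big)^2\Big)^{1/2}\le\frac{Cm\bar X}{\sqrt{N-1}}.
\]
This is at most $\bar X/16$ for a suitable $N$ with $8\le N\le Cm^2$. Proposition~\ref{prop:key} with $L=2N$, for which $\V_{N/L}=0$, gives
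\[
\V_\infty(u)\le\tfrac1{16}\big(\V_\infty(u)+|r(0)|+\bar X\big).
\]
By Lemma~\ref{lem:follow}, $\bar X\le|X(0)|+\sqrt2\,\V_\infty(u)+|r(0)|$. Hence $\V_\infty(u)\le|X(0)|$, and \eqref{eq:apriori} holds.

We now deduce exponential decay. By \eqref{eq:apriori} and Lemma~\ref{lem:follow}, $\V_k(X)\le4k^{1/4}|X(0)|$. Taking $k=1$ and an arbitrary initial time, we get
\begin{equation}\label{eq:over}
|X(t)|\le5|X(s)|\qquad\text{for }s\le t\le s+T.
\end{equation}
Each coordinate solves $\dot X_j=\alpha_j(t)(u_j-X_j)$ with $\alpha_j\ge1$. By variation of constants and the intermediate value theorem, for every integer $i\ge0$ there are $t\in[i,i+1]$ and $\theta\ge1-1/e$, depending on $i$ and $j$, such that
\[
X_j(i+1)-X_j(i)=\theta\big(u_j(t)-X_j(i)\big).
\]
Thus $|r_j(i)|\le\osc_{[i,i+1]}u_j+2|X_j(i+1)-X_j(i)|$, and
\[
\Big(\sum_{i=0}^{T-1}|r(i)|^2\Big)^{1/2}\le\V_T(u)+2\V_T(X)\le9T^{1/4}|X(0)|.
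\]
For some $i<T$ we therefore have $|X(i)|\le18T^{-1/4}|X(0)|=|X(0)|/10$. By \eqref{eq:over}, $|X(T)|\le|X(0)|/2$. Iteration proves \eqref{eq:ES} with $\delta=(\log2)/T$. \qed

\section{Applications}\label{sec:appl}

In this section the Gaussian assumption holds and $g_d$ is as in Corollary~\ref{cor:limit}.

\subsection{Products of the limit projections}
The projections $\Pi_S$ are the modes of the discrete-time auxiliary system denoted by $\Xi_{\bar{\mathcal R}}$ in \cite{source}, whose boundedness is a hypothesis of the lower bound proved there for $\tau=0$. They are also the steps of the block Gauss--Seidel method for the matrix $I_d-W$.

\begin{proposition}
If $g\le c_*g_d$, then with high probability every finite product of the matrices $\Pi_S$ has norm at most $10$. If $C_*g_d\le g\le2$, then with high probability some such product has an eigenvalue larger than $3$.
\end{proposition}

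\begin{proof}
In the first case, Lemma~\ref{lem:mode} with $\vartheta=\sqrt\e$ shows that every finite product is a limit of flows of $\Sigma^\e_0$ as $\e\searrow0$. Corollary~\ref{cor:limit} gives the bound. In the second case take the product in \eqref{eq:block}, with $m=16+d$.
\end{proof}

\subsection{The Skorokhod problem}
Let $f:[0,+\infty)\to\R^d$ be continuous, with $f(0)\ge0$ componentwise. The Skorokhod problem with reflection matrix $I_d-W$ asks for a continuous, componentwise nondecreasing $y$ such that $y(0)=0$, the path $x=f+(I_d-W)y$ is nonnegative, and $y_j$ increases only when $x_j=0$. The classical condition for uniqueness is that $(|W_{ij}|)$ have spectral radius below one (see \cite{hr} and the account in \cite{bb}). In our model it requires $g=O(d^{-1/2})$.

\begin{proposition}
If $g\le c_*g_d$, then with high probability the Skorokhod problem has at most one solution for every $f$. If $g\ge C_*g_d$, then with high probability it has at least two solutions for some $f$.
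\end{proposition}

\begin{proof}
The correspondence between pairs of solutions and relaxation paths used here goes back to Mandelbaum \cite{mandelbaum}.

Let $(x,y)$ and $(x',y')$ be two solutions and set $X=y-y'$. Then $r=x'-x$. Where $r_j>0$ we have $x'_j>0$, so $y'_j$ is constant and $X_j$ is nondecreasing. The case $r_j<0$ is symmetric. Thus $X$ is a relaxation path with $X(0)=0$. On the event of Proposition~\ref{prop:regular}, \eqref{eq:free} and Lemma~\ref{lem:follow} give $X\equiv0$.

Conversely, Theorem~\ref{thm:unstab} with $\e=1/d$ and $\tau=0$ provides a periodic signal with a Floquet multiplier of modulus larger than one. There is then a nonzero solution $X$ on $(-\infty,0]$ that decays exponentially at $-\infty$, and so has finite length. Reparametrize it on $[0,1]$, with $X(0)=0$, and keep it constant afterwards. Let $y,y'$ be its componentwise positive and negative variations. Let $x,x'$ be the negative and positive parts of $r$, respectively. Then $y_j$ increases only where $x_j=0$, and $y'_j$ only where $x'_j=0$. Since $x+\Lambda y=x'+\Lambda y'$, these are two distinct solutions for $f=x+\Lambda y$.
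\end{proof}

\section{Conclusion}
For large systems with independent Gaussian couplings and no impulses, arbitrary switching of the slow and fast variables moves the stability threshold from order one to order $(\log\log m)^{-1/2}$. The dimension, the time-scale ratio and the inverse dwell time enter this order only through their minimum. We have not identified a sharp constant, and the constants produced by the proofs are far apart. Other ensembles of couplings are not treated, although item 1 of Theorem~\ref{thm:stab} applies to any sufficiently large matrix that is $\gamma$-regular with $\gamma$ in the stated range.

\section{Appendix: the flow of a single mode}

\begin{lemma}\label{lem:mode}
Assume that $\|W\|\le6$ and $\|W_{S,S}\|\le1/2$. Let $X$ be a trajectory with $\sigma\equiv S$ on $[0,\vartheta]$, and let $\bar X=\max_{[0,\vartheta]}|X|$. Then
\[
\int_0^\vartheta|\dot X|\le C(1+\vartheta)\bar X.
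\]
If moreover $\vartheta\ge\sqrt\e$ and $\vartheta$ is smaller than a suitable absolute constant, then
\[
|X(\vartheta)-\Pi_SX(0)|\le C\vartheta|X(0)|.
\]
\end{lemma}

\begin{proof}
The slow coordinates satisfy $|(I_d-P_S)\dot X|\le7\bar X$. The function $\rho=P_Sr=\e P_S\dot X$ solves
\[
\dot\rho=\e^{-1}P_S\Lambda\rho+P_S\Lambda(I_d-P_S)\dot X.
\]
Since $\langle\rho,\Lambda\rho\rangle\le-|\rho|^2/2$, we obtain
\[
|\rho(t)|\le7e^{-t/(2\e)}|X(0)|+C\e\bar X.
\]
Dividing by $\e$ and integrating proves the first claim.

Next, $X=\Pi_SX-R_S\rho$, with $\Pi_SP_S=0$ and $\|R_S\|\le2$. Hence
\[
|X(t)-\Pi_SX(0)|\le C(\vartheta+\e)\bar X+14e^{-t/(2\e)}|X(0)|.
\]
For small $\vartheta\ge\sqrt\e$ this gives $\bar X\le C|X(0)|$. Taking $t=\vartheta$ and using $e^{-\vartheta/(2\e)}\le2\e/\vartheta\le2\vartheta$ proves the second claim.
\end{proof}

\end{document}
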